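# The Memory Cost of Quantum Multiple Regression: Time–Space Tradeoffs without Data-Dependent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple regression one is given $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times N}$, and must output $X$ with $\|AX-B\|_F\le(1+\epsilon)\min_{X'}\|AX'-B\|_F$. Song, Yin and Zhang gave a quantum algorithm that takes $\widetilde O(\sqrt n+N)\cdot\mathrm{poly}(d/\epsilon)$ time. It searches for a sample of rows once and reuses it for all $N$ responses. We show that this reuse has an unavoidable cost in memory.

Let $S$ count all qubits and classical bits, and let each output entry be written once to a write-only tape. For $\epsilon$ below a constant, $n\ge d/\epsilon$ and $\max\{d,\log N\}\le S\le cNd$, where $c$ is a small constant, every quantum algorithm makes
$$\Omega\Big(\frac{N\sqrt n\,d^{5/4}}{\epsilon^{1/4}S^{3/4}}\cdot 2^{-O(\epsilon S/d)}\Big)$$
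queries to $A$ and $B$. For integer entries of $O(\log n)$ bits and arbitrary condition number, we match this bound up to logarithmic factors when $d\cdot\mathrm{polylog}(n)\le S\le d/\epsilon$, $n\ge\mathrm{poly}(d/\epsilon)$ and $N\le\mathrm{poly}(n)$. For such inputs with $N=n^{\Theta(1)}$, $d/\epsilon=n^{o(1)}$ and $\epsilon\le1/\mathrm{polylog}(n)$, the memory needed to reach $(\sqrt n+N)n^{o(1)}$ queries is $\Theta((d/\epsilon)\log n)$. We also prove a lower bound for ridge regression with memory below $d$.

## 1 Introduction

A single design matrix is often fitted against many responses. The work spent on the design can then be shared among them. We ask how much memory this sharing takes on a quantum computer.

**Definition 1.1 (Multiple Regression).** The input is $A\in\mathbb R^{n\times d}$, $B\in\mathbb R^{n\times N}$ and $\epsilon\in(0,1)$. A valid output is any $X\in\mathbb R^{d\times N}$ with
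$$\|AX-B\|_F\le(1+\epsilon)\min_{X'}\|AX'-B\|_F .$$

**Definition 1.2 (Ridge Regression).** The input is $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$, $\lambda>0$ and $\epsilon\in(0,1)$. A valid output is any $x$ for which $\|Ax-b\|_2^2+\lambda\|x\|_2^2$ is at most $1+\epsilon$ times its minimum. The statistical dimension is $\mathsf{sd}_\lambda(A):=\mathrm{tr}[A^\top A(A^\top A+\lambda I)^{-1}]$.

Song, Yin and Zhang [SYZ23] used the leverage score algorithm of Apers and Gribling [AG23] to obtain quantum running times free of the condition number. Their time for multiple regression is
$$\widetilde O\big(\sqrt n\,d^{1.5}/\epsilon+d^\omega/\epsilon+Nd^{\omega-1}/\epsilon\big),$$
where $\omega$ is the exponent of matrix multiplication. Liu and Ji [LJ25] extended the approach to other losses, and their bound for multiple regression has the same form. In both, $\sqrt n$ and $N$ are added rather than multiplied, because the sampled rows stay in memory while the responses are processed.

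The known lower bounds do not involve memory. They include $\Omega(\sqrt n+d)$ for quantum regression [Wan17, Sha23], $\Omega(\sqrt{nd})$ row queries for spectral approximation [AG23], and $\Omega(d/\epsilon)$ labels for classical active regression [CP19].

Quantum time–space tradeoffs are known for sorting and Boolean matrix products [KŠW07], linear inequalities [AŠW09] and collision finding [HM23]. The closest work is by Beame, Kornerup and Whitmeyer [BKW24]. They showed that the classical tradeoffs for exact matrix products, inverses and linear systems also hold for quantum algorithms. Those bounds concern exact outputs and entry queries. In regression the output is approximate, a query may return a whole row, and most rows are never read. A few qubits might then stand in for a large sample, for instance by holding a superposition over its rows. This raises the question:

> *Can a quantum algorithm share one $\sqrt n$ search among $N$ responses with less memory than a list of $d/\epsilon$ row indices?*

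For very tall matrices with many responses, we show that it can save at most a constant factor.

### 1.1 Our Results

Throughout, $T$ counts queries to both $A$ and $B$, so a lower bound on $T$ is a lower bound on time. The memory $S$ includes classical bits and writable QRAM. Output entries are written once each, in any order, and cannot be read back. The letters $c$ and $C$ denote small and large positive constants.

**Theorem 1.3 (Lower bound for multiple regression, informal version of Theorem 3.6).** Let $\epsilon\le c$, $n\ge d/\epsilon$ and $\max\{d,\log N\}\le S\le cNd$. Every bounded-error quantum algorithm for multiple regression has
$$T=\Omega\Big(\frac{N\sqrt n\,d^{5/4}}{\epsilon^{1/4}S^{3/4}}\cdot2^{-C\epsilon S/d}\Big).$$
This holds even if

- all entries lie in $\{0,\pm1\}$ and $A$ has condition number at most $4$,
- a query may apply any unitary that depends on one entire row of $[A\ B]$,
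- the memory starts in an arbitrary state that depends on the input.

The exponents are optimal for tall matrices, and attaining them needs no data-dependent parameter.

**Theorem 1.4 (Algorithm for multiple regression, informal version of Theorem 4.6).** Let the entries be integers of $O(\log n)$ bits, and let $d,N,1/\epsilon\le\mathrm{poly}(n)$. For $d\log^Cn\le S\le Nd$, there is a bounded-error quantum algorithm with memory $S$ and
$$T=\widetilde O\Big(\frac{N\sqrt n\,d^{5/4}}{\epsilon^{1/4}S^{3/4}}\cdot2^{-cS/(d/\epsilon+d\log d)}+\sqrt{n\min\{S,d/\epsilon\}}+N\,\mathrm{poly}(d/\epsilon)\Big).$$

This theorem bounds queries and memory; we do not optimize the number of gates. If $S\le d/\epsilon$ and $n\ge(d/\epsilon)^C$, the first term dominates. So wherever both theorems apply in this range, the tradeoff is
$$T^4S^3=\widetilde\Theta(N^4n^2d^5/\epsilon).$$
Past $S=d/\epsilon$ the exponential factors take over, and they locate a threshold.

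**Corollary 1.5 (Memory threshold).** Let the entries be integers of $O(\log n)$ bits. Let $N=n^{\Theta(1)}$, $d/\epsilon=n^{o(1)}$ and $\epsilon\le\log^{-C}n$. The least memory with which multiple regression can be solved in $(\sqrt n+N)n^{o(1)}$ queries is $\Theta((d/\epsilon)\log n)$.

For ridge regression, the running time in [SYZ23] contains the product $d\sqrt n$. With little memory this product is necessary, however small the statistical dimension is.

**Theorem 1.6 (Lower bound for ridge regression, informal version of Theorem 5.2).** Let $s\ge1$, $\epsilon\le c$, $\min\{n,d\}\ge s/\epsilon$ and $\max\{s,\log(nd)\}\le S\le cd$. Every bounded-error quantum algorithm for ridge regression with $\mathsf{sd}_\lambda(A)\le s$ has
$$T=\Omega\Big(\frac{d\sqrt n\,s^{1/4}}{\epsilon^{1/4}S^{3/4}}\cdot2^{-C\epsilon S/s}\Big).$$

We do not prove a matching upper bound for ridge regression.

**Techniques.** Hide about $k$ random sign rows among $n$ zero rows. Redrawing $S$ of them moves each entry of the solution by about $\sqrt S/k$, while the tolerated error per entry is $\sqrt{\epsilon/d}$. At $k\approx\sqrt{Sd/\epsilon}$, such a redraw spoils any $S$ output entries except with probability $2^{-\Omega(S)}$. We deduce that each group of $CS$ entries costs $\sqrt{nk}$ queries, which gives $T\gtrsim(Nd/S)\sqrt{nk}$. Redrawing almost all rows gives the exponential factor.

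Cutting a computation into windows is the method of Borodin and Cook [BC82], in the quantum form of [Aar05, KŠW07]. Sparse product distributions appear in [HM23]. Our Lemma 3.1 is a multiplicative adversary argument [Špa08] with a noise operator, and Beame, Holman and Kornerup [BHK26] recently developed a noise operator approach to quantum tradeoffs. We claim no novelty for that general method. What we add is the analysis of approximate least squares under resampling.

The algorithm combines preconditioning with multivariate mean estimation [CHJ22], as in [AG23]. The difficulty is that the preconditioner does not fit in memory. Since the condition number can be $n^{\Theta(d)}$, even its usual random projection can take $d^2$ bits. We store that projection modulo $1$, which still determines the leverage scores up to a constant factor.

**Roadmap.** Section 2 fixes the model and collects tools. Section 3 proves the lower bound for multiple regression, and Section 4 gives the algorithm. Section 5 treats ridge regression.

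## 2 Preliminary

Section 2.1 defines the model. Sections 2.2, 2.3 and 2.4 state what we need about random matrices, sampling and quantum subroutines.

**Notations.** We write $a_i$ for the $i$-th row of $A$, viewed as a column vector. Its leverage score is $\sigma_i(A):=\sup_x\langle a_i,x\rangle^2/\|Ax\|_2^2$, with $0/0=0$. The scores sum to at most $d$. The spectral norm is $\|\cdot\|$, and $\log$ has base $2$. The notation $\widetilde O$ hides factors $\mathrm{polylog}(n)$. The constants $c,C$ may change between occurrences. With $X^*:=A^\dagger B$ and $\mathrm{OPT}:=\|AX^*-B\|_F$, every $X$ satisfies
$$\|AX-B\|_F^2=\mathrm{OPT}^2+\|A(X-X^*)\|_F^2.\tag{1}$$

### 2.1 Queries and Memory

We view the input as $y=(y_1,\dots,y_n)$, where $y_i$ is the $i$-th row of $[A\ B]$.

**Definition 2.1 (Row-local query).** A row-local query is a unitary $\sum_i|i\rangle\langle i|\otimes V_{i,y_i}$, where the algorithm chooses the unitaries $V_{i,a}$.

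This covers row queries, entry queries, and their controlled and inverse versions. Our lower bounds allow all row-local queries. Our algorithm uses only row queries to $A$ and entry queries to $B$.

**Definition 2.2 (Bounded memory, following [BKW24]).** An algorithm with memory $S$ acts on $S$ qubits. It alternates $T$ queries with arbitrary input-independent operations, which may include measurements and resets. A measurement outcome may append pairs (position, value) to a write-only tape. A successful run writes each output position exactly once.

An algorithm *with advice* may start in any $S$-qubit state that depends on the input.

### 2.2 Random Sign Matrices

**Fact 2.3 (Theorem 4.6.1 in [Ver18]).** Let $G$ be an $m\times d$ matrix of independent uniform signs, and let $u\ge0$. With probability at least $1-2e^{-u^2}$, every unit vector $x$ satisfies $\big|\|Gx\|_2-\sqrt m\big|\le C(\sqrt d+u)$.

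**Fact 2.4 (Corollary 2.4 in [RV13]).** Fix a matrix $\Phi$ and a vector $v$, and let $\xi$ be a vector of independent uniform signs. Then
$$\Pr\big[\|\Phi\xi-v\|_2<\tfrac12\|\Phi\|_F\big]\le2\exp(-c\|\Phi\|_F^2/\|\Phi\|^2).$$

### 2.3 Leverage Score Sampling

The next lemma is the standard sketch-and-solve guarantee [Sar06], with bounded independence as in [DMVZ20].

**Lemma 2.5.** Suppose that

- $L,r\ge C\log(2d/\delta)$,
- $p_i\in(0,1]$ satisfies $p_i\ge\min\{1,L\sigma_i(A)\}$,
- the bits $\xi_i$ are $r$-wise independent with means $p_i$, and $D:=\mathrm{diag}(\xi_i/\sqrt{p_i})$.

Then:

- **Part 1.** With probability $1-\delta$, we have $0.9A^\top A\preceq A^\top D^2A\preceq1.1A^\top A$.
- **Part 2.** With probability $1-\delta-10^{-5}$, every minimizer $\bar X$ of $\|D(AX-B)\|_F$ also satisfies $\|A(\bar X-X^*)\|_F^2=O(\mathrm{OPT}^2/L)$.

*Proof.* Let $U$ be an orthonormal basis of the column space of $A$, and let $Z:=U^\top D^2U-I$. Let $j$ be the least even integer above $\log(2d/\delta)$. The value $\mathbb E\,\mathrm{tr}Z^j$ is the same as for fully independent bits. For those, matrix Bernstein [Tro12] gives $\Pr[\|Z\|\ge u]\le2d\exp(-Lu^2/(2+2u/3))$. Integrating,
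$$\mathbb E\,\mathrm{tr}Z^j\le d\cdot O(\sqrt{j/L}+j/L)^j\le d\cdot0.05^j .$$
Markov's inequality gives Part 1.

Let $R^*:=B-AX^*$. Under Part 1, the normal equations give $\|A(\bar X-X^*)\|_F\le\|U^\top D^2R^*\|_F/0.9$. Since $U^\top R^*=0$, pairwise independence gives $\mathbb E\|U^\top D^2R^*\|_F^2\le\mathrm{OPT}^2/L$. Markov's inequality gives Part 2. ∎

**Fact 2.6 (Theorem 2 in [CLM+15]).** For every $A$ and $\alpha>0$ there is a diagonal matrix $\Theta$ with entries in $[0,1]$ such that $\sigma_i(\Theta A)\le\alpha$ for all $i$, and $\Theta_{ii}\ne1$ for at most $d/\alpha$ indices.

### 2.4 Quantum Tools

**Fact 2.7.** Consider query access to a list of $m\le\mathrm{poly}(n)$ items, of which $t$ are marked.

- **Part 1** [BBHT98]. Given a bound $t_0\ge\max\{t,1\}$, all marked items can be listed with error $n^{-C}$, using $\widetilde O(\sqrt{mt_0})$ queries and $\widetilde O(t_0)$ memory.
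- **Part 2** [DH96]. A largest item can be found with error $n^{-C}$, using $\widetilde O(\sqrt m)$ queries and room for $\widetilde O(1)$ items.
- **Part 3** [BHMT02]. With $P$ queries and $O(\log(mP))$ qubits, $t$ can be estimated to within $2\pi\sqrt{tm}/P+\pi^2m/P^2$ with probability $8/\pi^2$.
- **Part 4** [NC00]. Measuring $Q^{-1/2}\sum_{j=0}^{Q-1}e^{2\pi\mathrm ijx/Q}|j\rangle$ in the Fourier basis gives $x$ modulo $Q$ to within $10$, with probability at least $15/16$.

## 3 Lower Bound for Multiple Regression

Section 3.1 shows that an answer is hard to find if resampling rows is likely to spoil it. Section 3.2 defines the hard inputs, and Section 3.3 shows that resampling spoils approximate solutions on them. Section 3.4 brings in the memory bound, and Section 3.5 states the result.

### 3.1 From Resampling to Success Probability

Let $\mu$ be a distribution with finite support $\Sigma$. A *$p$-resampling* of $y\in\Sigma^n$ is the random string $y'$ obtained by replacing each coordinate, independently with probability $p$, by a new draw from $\mu$.

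**Lemma 3.1.** Suppose that

- some symbol $\bot\in\Sigma$ has $\mu(\bot)=1-q$,
- $p\in(0,1)$ and $\rho:=1-p$,
- each possible output $z$ has a set $E_z\subseteq\Sigma^n$ with $\Pr[y'\in E_z]\le\theta$ for every $y\in E_z$,
- an algorithm without advice, with any amount of memory, makes $t$ row-local queries to $y\sim\mu^n$ and outputs $z$.

Then
$$\Pr[y\in E_z]\le\theta\cdot\exp\big(4t\sqrt q\,(\rho^{-1/2}-1)\big).$$

*Proof.* Let $\phi:=\sum_a\sqrt{\mu(a)}|a\rangle$. Purify the algorithm, and hold the input in $n$ further registers with initial state $\phi^{\otimes n}$. Let $P$ be the projector onto $\phi$, and put
$$G:=P+\rho^{-1/2}P^\perp,\qquad\Gamma:=G^{\otimes n}.$$
The operator $\Gamma$ fixes the initial state and commutes with every step other than a query.

When the index register holds $i$, a query acts as $V=\sum_aV_{i,a}\otimes|a\rangle\langle a|$ on the memory and the $i$-th input register. The operator $V-V_{i,\bot}\otimes I$ has norm at most $2$ and is supported on the symbols other than $\bot$. The part of $\phi$ on those symbols has norm $\sqrt q$. Hence $\|P^\perp VP\|$ and $\|PVP^\perp\|$ are at most $2\sqrt q$. Now
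$$GVG^{-1}=V+(\rho^{-1/2}-1)P^\perp VP-(1-\rho^{1/2})PVP^\perp .$$
The last two terms have orthogonal domains and orthogonal ranges, and $1-\rho^{1/2}\le\rho^{-1/2}-1$. So $\|GVG^{-1}\|\le1+2\sqrt q(\rho^{-1/2}-1)$. The query is a direct sum over $i$, so the same bound holds for its conjugate by $\Gamma$. The final state $\psi$ therefore satisfies
$$\|\Gamma\psi\|_2^2\le\exp\big(4t\sqrt q(\rho^{-1/2}-1)\big).$$

Let $\Pi_z$ project the input registers onto $E_z$, and let $\Pi:=\sum_z|z\rangle\langle z|\otimes\Pi_z$. Then
$$\Pr[y\in E_z]=\|\Pi\psi\|_2^2\le\|\Pi\Gamma^{-1}\|^2\|\Gamma\psi\|_2^2=\max_z\|\Pi_z\Gamma^{-2}\Pi_z\|\cdot\|\Gamma\psi\|_2^2 .$$
The matrix $\Gamma^{-2}=(\rho I+pP)^{\otimes n}$ is the transition matrix of $p$-resampling, conjugated by $\mathrm{diag}(\sqrt{\mu^n})$. Thus the symmetric matrix $\Pi_z\Gamma^{-2}\Pi_z$ is similar to a nonnegative matrix with row sums at most $\theta$. Its norm is at most $\theta$. ∎

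### 3.2 The Hard Distribution

**Definition 3.2.** Let $0<k\le n/2$ be real. Under $\mathcal D_k$ the rows of $[A\ B]$ are independent. Each is *active* with probability $q:=k/n$, in which case it is uniform in $\{\pm1\}^{d+N}$. Otherwise it is zero. An input is *good* if

- **(G1)** it has between $k/2$ and $2k$ active rows, and $\frac k4I\preceq A^\top A\preceq4kI$;
- **(G2)** every set $\mathcal I$ of at most $\beta k$ rows has $\sum_{i\in\mathcal I}a_ia_i^\top\preceq\frac k8I$.

Here $\beta\in(0,1)$ is an absolute constant, fixed in the next proof.

**Lemma 3.3.** Let $k\ge Cd$. Then (G1) fails with probability at most $e^{-ck}$, and the input is good with probability at least $0.99$.

*Proof.* The first claim follows from the Chernoff bound and from Fact 2.3 with $u$ a small multiple of $\sqrt k$.

For (G2), condition on an active set of size at most $2k$. It has at most $(2e/\beta)^{\beta k}$ subsets of size at most $\beta k$. Apply Fact 2.3 to each of them with $u^2=\beta k\ln(2e/\beta)+10$. Except with probability $2e^{-10}$, all the corresponding submatrices have norm at most $\sqrt{\beta k}+C(\sqrt d+u)$. This is below $\sqrt{k/8}$ when $\beta$ is small and $k/d$ is large. ∎

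### 3.3 Resampling Moves the Solution

Fix an accuracy $\eta>0$ and an integer $K$. A *partial answer* $z=(\mathcal J,x)$ consists of a set $\mathcal J\subseteq[d]\times[N]$ of $K$ positions and values $x\in\mathbb R^{\mathcal J}$. Define
$$E_z:=\big\{\text{good }(A,B):\ \|(A^\dagger B)_{\mathcal J}-x\|_2^2\le4\eta^2K\big\}.$$

**Lemma 3.4.** Suppose that

- $y$ is a good input, and $y'$ is its $p$-resampling under $\mathcal D_k$,
- $F:=pk$ satisfies $64\eta k\le\sqrt F$,
- $z$ is any partial answer.

Then:

- **Part 1.** If $F\ge Cd$, then $\Pr[y'\in E_z]\le2e^{-cK}+e^{-cF}$.
- **Part 2.** If $p\ge1/2$, then $\Pr[y'\in E_z]\le2e^{-cK}+4^k(1-p)^{\beta k}$.

*Proof.* Write $y'=(A',B')$ and $H:=A'^\top A'$. Call a row *fresh* if it was resampled and is active in $y'$. Let $H_{\rm f}$ be the contribution of the fresh rows to $H$. Consider the event
$$\tfrac F8I\preceq H_{\rm f}\preceq8FI.\tag{2}$$

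Condition on the resampled set and on $A'$, and suppose that (G1) and (2) hold. The entries of $B'$ in the fresh rows form a vector $\xi$ of independent signs. Since $A'^\dagger B'=H^{-1}A'^\top B'$, we have $(A'^\dagger B')_{\mathcal J}=v+\Phi\xi$ for a fixed vector $v$ and matrix $\Phi$. Moreover, $\Phi\Phi^\top$ is a $K\times K$ principal submatrix of $I_N\otimes H^{-1}H_{\rm f}H^{-1}$. Its eigenvalues therefore lie in $[F/(128k^2),\,128F/k^2]$. It follows that
$$\tfrac14\|\Phi\|_F^2\ge\frac{KF}{512k^2}\ge8\eta^2K,\qquad\frac{\|\Phi\|_F^2}{\|\Phi\|^2}\ge2^{-14}K .$$
By Fact 2.4, the conditional probability that $y'\in E_z$ is at most $2e^{-cK}$.

Membership in $E_z$ implies (G1). So it remains to bound the probability that $y'$ satisfies (G1) but not (2).

For Part 1, each row is fresh independently with probability $F/n$. The fresh rows are thus distributed as the active rows of $\mathcal D_F$. By Lemma 3.3, (2) fails with probability at most $e^{-cF}$.

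For Part 2, recall that $y$ has at most $2k$ active rows. The probability that more than $\beta k$ of them escape resampling is at most $4^k(1-p)^{\beta k}$. Otherwise (G2) for $y$ gives $0\preceq H-H_{\rm f}\preceq\frac k8I$. Together with (G1) for $y'$, this gives $\frac k8I\preceq H_{\rm f}\preceq4kI$. Since $k/2\le F\le k$, (2) follows. ∎

### 3.4 From Success Probability to Memory

**Lemma 3.5.** Suppose that

- $\eta^2\le c/d$ and $n\ge\eta^{-2}$,
- $\max\{d,\log N\}\le S\le cNd$.

Put $k_0:=2^{-13}\eta^{-2}$. Then there is $k\le k_0$, with $k\ge Cd$ and $k\ge\min\{S,k_0\}$, for which the following holds. If an algorithm with advice and memory $S$ outputs $X$ with $\|X-A^\dagger B\|_F^2\le\eta^2Nd$ with probability at least $1/2$ over $\mathcal D_k$, then
$$T=\Omega\big(Nd\sqrt{n/\eta}\cdot S^{-3/4}\cdot2^{-C\eta^2S}\big).$$

*Proof.* Let $K:=C_1S$ for a large integer constant $C_1$. The assumption on $S$ ensures $K\le Nd$.

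**Step 1: parameters.** We choose $k$, $p=1-\rho$ and a window length $\tau$ so that Lemma 3.4 gives $\theta\le3e^{-cK}$, and so that
$$\tau\sqrt q\,(\rho^{-1/2}-1)\le S.\tag{3}$$

*Case 1: $2K\le k_0$.* Take
$$k:=\sqrt{2Kk_0}=\frac{\sqrt K}{64\eta},\qquad p:=\frac Kk,\qquad\tau:=\frac SK\sqrt{nk}.$$
Then $2K\le k\le k_0$ and $F=K\ge C_1d$, so Part 1 of Lemma 3.4 applies. Since $\rho^{-1/2}-1\le p$ for $p\le1/2$, (3) holds.

*Case 2: $2K>k_0$.* Take
$$k:=k_0,\qquad\rho:=(4e^{K/k})^{-1/\beta},\qquad\tau:=S\sqrt{\rho n/k}.$$
Then $p\ge1/2$ and $64\eta k=\sqrt{k/2}\le\sqrt F$, so Part 2 applies. Its second term equals $e^{-K}$, and (3) is immediate.

In both cases we apply Lemma 3.1 with $\bot$ the zero row. An algorithm without advice that makes at most $\tau$ queries outputs a partial answer $z$ with $y\in E_z$ with probability at most
$$3e^{-cK}e^{4S}.\tag{4}$$
The constant $c$ in (4) does not depend on $C_1$.

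**Step 2: some window writes an accurate group.** Let $g:=\lfloor Nd/K\rfloor\ge Nd/(2K)$. Assume for contradiction that $T\le g\tau/2$. Call every $(\lfloor\tau\rfloor+1)$-st query a *cut*. There are fewer than $g/2$ cuts. They divide the rest of the computation into at most $Nd$ windows, each with at most $\tau$ queries.

Consider a successful run on a good input. Divide the first $gK$ entries written into $g$ consecutive groups of size $K$. At most $Nd/(4K)\le g/2$ groups have squared error above $4\eta^2K$. Each cut interrupts at most one group. So some group is accurate and is written inside a single window. This group is a partial answer $z$ with $y\in E_z$.

**Step 3: removing the memory.** Fix a window and an offset $o<Nd$. Consider the event that entries $o+1,\dots,o+K$ written in this window form a partial answer $z$ with $y\in E_z$.

On input $y$, the window starts from a density matrix on $S$ qubits. Every such matrix is at most $2^S$ times the maximally mixed state in the semidefinite order. Started from the maximally mixed state, the window is an algorithm without advice. So the event has probability at most $2^S$ times (4).

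There are at most $(Nd)^2\le2^{4S}$ pairs of a window and an offset. By Step 2 and Lemma 3.3,
$$\tfrac12\le0.01+2^{5S}\cdot3e^{-cC_1S}e^{4S}.$$
This is false for large $C_1$. Hence $T>g\tau/2\ge Nd\,\tau/(4K)$.

**Step 4: evaluating the bound.** In Case 1, we get $T=\Omega(Nd\sqrt{nk}/S)=\Omega(Nd\sqrt{n/\eta}\,S^{-3/4})$. In Case 2, we get $T=\Omega(Nd\,\eta\sqrt{n\rho})$. There $\sqrt\rho=\Omega(2^{-C\eta^2S})$, and $S=\Omega(\eta^{-2})$ gives $\eta=\Omega(\eta^{-1/2}S^{-3/4})$. ∎

### 3.5 Main Result

**Theorem 3.6 (Lower bound for multiple regression, formal version of Theorem 1.3).** Suppose that

- $\epsilon\le c$, $n\ge d/\epsilon$ and $\max\{d,\log N\}\le S\le cNd$,
- an algorithm with advice has memory $S$ and makes $T$ row-local queries,
- it solves multiple regression with probability $2/3$ whenever all entries lie in $\{0,\pm1\}$ and $A$ has condition number at most $4$.

Then
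$$T=\Omega\Big(\frac{N\sqrt n\,d^{5/4}}{\epsilon^{1/4}S^{3/4}}\cdot2^{-C\epsilon S/d}\Big).$$

*Proof.* Put $\eta^2:=24\epsilon/d$, and take $k$ from Lemma 3.5. Good inputs have condition number at most $4$. On a good input, a valid output satisfies
$$\tfrac k4\|X-X^*\|_F^2\le\|A(X-X^*)\|_F^2\le3\epsilon\,\mathrm{OPT}^2\le6\epsilon kN .$$
The first step uses (G1), the second uses (1), and the third uses $\mathrm{OPT}^2\le\|B\|_F^2\le2kN$. So $\|X-X^*\|_F^2\le\eta^2Nd$ with probability at least $0.99\cdot\frac23>\frac12$. Lemma 3.5 gives the bound. ∎

## 4 Algorithm for Multiple Regression

Section 4.1 builds a preconditioner in $\widetilde O(d)$ bits. Section 4.2 gives access to a sample that is too large to store. Section 4.3 shows how to sum vectors, and Section 4.4 assembles the algorithm.

Throughout this section, the entries are integers of $O(\log n)$ bits and $d,N,1/\epsilon\le\mathrm{poly}(n)$. Random choices indexed by rows are $r$-wise independent with $r=C\log n$. Each family of choices has its own seed of $O(\log^2n)$ bits.

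### 4.1 Leverage Scores in Nearly Linear Memory

A *stored sample* is a list of $\widetilde O(d)$ row indices with positive integer weights at most $n$. We write $\widehat A$ for the matrix of weighted rows. Only the indices and weights are kept in memory.

Modular arithmetic lets us compute with $\widehat A$ exactly. See [LNY25] for time-efficient solvers in linear space.

**Lemma 4.1.** Given a stored sample, each of the following can be computed deterministically with $\widetilde O(d)$ bits and $\mathrm{poly}(d,\log n)$ classical queries:

- a set $J$ of columns that form a basis of the column space of $\widehat A$;
- for $H:=\widehat A_J^\top\widehat A_J$, the integer $\det H$ and any one entry of $\det(H)H^{-1}$.

*Proof.* Both tasks reduce to computing minors of $\widehat A^\top\widehat A$, the first by greedy selection and the second by Cramer's rule. Each minor is an integer of $\widetilde O(d)$ bits, and each entry of $\widehat A^\top\widehat A$ can be recomputed with $\widetilde O(d)$ queries.

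Work modulo a prime of $O(\log n)$ bits that exceeds $d$. The traces of the first $d$ powers of a submatrix can be found by matrix–vector products, which need only $O(d)$ residues. Newton's identities then give its determinant modulo the prime. Chinese remaindering over $\widetilde O(d)$ primes recovers the integer. ∎

Define the score of a vector $a$ by
$$\ell(a):=\min\Big\{1,\ \sup_x\langle a,x\rangle^2/\|\widehat Ax\|_2^2\Big\}.$$
Computing it by Lemma 4.1 inside a Grover search would cost $\mathrm{poly}(d)$ queries per iteration. The next lemma reduces this to one row query. Its estimator is a random Fourier feature [RR07].

**Lemma 4.2 (Score sketch).** Given a stored sample, one can build a sketch with $\widetilde O(d)$ bits of memory and $\mathrm{poly}(d,\log n)$ queries. The sketch and the row $a_i$ determine a number $\widetilde\ell_i$. With probability $1-n^{-C}$, all $i$ satisfy
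$$2\ell(a_i)+1/n\le\widetilde\ell_i\le O(\ell(a_i)+1/n).$$

*Proof.* Let $W_0:=\widehat A_JH^{-1}$. Define a matrix $W$ by letting $Wa$ consist of $W_0a_J$, followed by the numbers
$$\det(H)\cdot\big(a_{(j)}-a_J^\top H^{-1}\widehat A_J^\top\widehat A_{*,j}\big),\qquad j\notin J,$$
where $a_{(j)}$ is the $j$-th coordinate of $a$.

Let $a$ be an integer vector, so that these numbers are integers. If $a$ lies in the row space of $\widehat A$, they all vanish, and $\|Wa\|_2^2=a_J^\top H^{-1}a_J$ is the supremum in the definition of $\ell(a)$. Otherwise one of them is nonzero, and the supremum is infinite. In both cases $\ell(a)=\min\{1,\|Wa\|_2^2\}$.

Let $g$ be a standard Gaussian vector, and put $w:=W^\top g$ and $Y:=\sin^2(\pi\langle w,a\rangle)$. Then
$$\mathbb EY=\tfrac12\big(1-e^{-2\pi^2\|Wa\|_2^2}\big)\in[\ell(a)/3,\,10\ell(a)],\qquad\mathbb EY^2\le\min\{1,3\pi^4\|Wa\|_2^4\}=O(\ell(a)^2).$$
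So a median of means over $O(\log n)$ copies of $w$ estimates every $\ell(a_i)$ within a constant factor, with probability $1-n^{-C}$.

Because $a$ is an integer vector, $Y$ depends only on $w$ modulo $1$. Keeping $O(\log n)$ bits of each fractional part changes $Y$ by at most $n^{-C}$. To build $w$, draw the coordinates of $g$ one at a time, each to $\widetilde O(d)$ bits. Add each contribution to $w$ modulo $1$ using Lemma 4.1, and then discard it. Finally, scale the estimate by a constant and add $2/n$. ∎

To *sample at rate $L$* from a sketch, round $\min\{1,L\widetilde\ell_i\}$ up to a power $p_i$ of $1/4$. Keep row $i$ with probability $p_i$, and give it the integer weight $1/\sqrt{p_i}$. Given the sketch and the seed, the membership and weight of a row take $O(1)$ row queries to compute.

We now run the repeated halving scheme of [CLM+15], as in [AG23], using these sketches.

**Lemma 4.3.** With $\widetilde O(d)$ memory and $\widetilde O(\sqrt{nd}+\mathrm{poly}(d))$ queries, one can find a stored sample $\widehat A=\widehat DA$ such that, with probability $0.9999$,

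- $0.9A^\top A\preceq\widehat A^\top\widehat A\preceq1.1A^\top A$,
- every minimizer $X_0$ of $\|\widehat D(AX-B)\|_F$ has $\|AX_0-B\|_F=O(\mathrm{OPT})$.

*Proof.* Let $A^{(0)}:=A$, and let $A^{(j+1)}$ keep each row of $A^{(j)}$ with probability $1/2$. After $O(\log n)$ levels no row remains, except with probability $n^{-C}$. We work upward from the empty sample, with $L=C\log n$.

Suppose the Gram matrix of the current $\widehat A$ is within $1\pm0.1$ of that of $A^{(j+1)}$. Then every row of $A^{(j)}$ has $\ell(a_i)\ge\sigma_i(A^{(j)})/1.1$.

To bound the sum of these scores, take $\Theta$ from Fact 2.6 for $A^{(j)}$ and $\alpha=1/(2L)$. Lemma 2.5, applied to $\Theta A^{(j)}$ with $p_i=1/2$, gives
$$\widehat A^\top\widehat A\succeq0.4\,A^{(j)\top}\Theta^2A^{(j)}$$
with probability $1-n^{-C}$. So rows with $\Theta_{ii}=1$ have $\ell(a_i)\le2.5\sigma_i(\Theta A^{(j)})$. The scores of the rows of $A^{(j)}$ therefore sum to at most $2Ld+2.5d$.

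Build a sketch, and sample the rows of $A^{(j)}$ at rate $L$. By Lemma 2.5, the Gram matrix of the new sample is within $1\pm0.1$ of that of $A^{(j)}$. By Markov's inequality, the samples on all levels have size $\widetilde O(d)$, except with probability $10^{-5}$. We list each one by Part 1 of Fact 2.7. At level $0$, Part 2 of Lemma 2.5 gives the claim about $X_0$. ∎

### 4.2 Access to a Sample That Is Not Stored

**Lemma 4.4.** Suppose that

- a set $\Xi\subseteq[n]$ has at most $m$ elements, where $m\le\mathrm{poly}(n)$ is a power of two,
- membership in $\Xi$ can be tested with $O(1)$ queries and $\widetilde O(d)$ memory.

Then, with probability $1-n^{-C}$, the elements of $\Xi$ can be assigned to distinct slots among $mr$, so that the content of a slot can be computed in superposition, with error $n^{-C}$, using
$$\widetilde O\big(1+\sqrt{n/m}\cdot2^{-S/(8m)}\big)$$
queries. The memory used is $S/2+\widetilde O(d)$. If $S\ge8m$, there is also a setup cost of $\widetilde O(m+\sqrt{nm})$ queries.

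*Proof.* Write row indices as pairs $(u,v)$ with $0\le u<\lceil n/m\rceil$ and $v\in\mathbb Z_m$. Put $(u,v)$ in bucket $v+f(u)$, where the values $f(u)\in\mathbb Z_m$ are uniform and $r$-wise independent. Each bucket has one index for each $u$.

The number of elements of $\Xi$ in a bucket is a sum of $r$-wise independent bits with total mean at most $1$. So it reaches $r$ with probability at most $1/r!$. Give each bucket $r$ slots, filled in order of $u$.

If $S<8m$, put $h:=0$. Otherwise put $h:=\lfloor S/(4m)\rfloor$, and divide the range of $u$ into $2^h$ nearly equal intervals. In that case, search the buckets one at a time. Record their loads in unary, and record the interval of each element. This takes at most $2m+hm\le S/2$ bits.

To read a slot, we search at most $r$ intervals, each of length $O(1+2^{-h}n/m)$. We run the search unitarily, copy the answer, and undo the search. The claim follows from $2^{-h/2}\le2\cdot2^{-S/(8m)}$. ∎

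### 4.3 Summing Vectors

The next lemma combines quantum summation (compare [AGN24]) with Jordan's gradient algorithm [Jor05], following [CHJ22]. We include a proof in order to account for memory.

**Lemma 4.5.** Suppose that

- an oracle returns vectors $v_1,\dots,v_m\in\mathbb R^\nu$ with fixed-point entries of $O(\log n)$ bits,
- $\delta\in(0,1)$, and $m,\nu,1/\delta\le\mathrm{poly}(n)$.

Then, with probability $1-n^{-C}$, every coordinate of $v:=\sum_iv_i$ can be estimated to within $\delta\sum_i\|v_i\|_2$. This takes $\widetilde O(\sqrt{m/\delta})$ oracle calls and $\widetilde O(\nu)$ memory.

*Proof.* **Scalars.** Apply Part 3 of Fact 2.7 with $P\ge100\sqrt{m/\delta}$. The error in a count $t$ is at most $(\sqrt{t\delta}+\delta)/10$. After rounding to the nearest integer, the error is zero if $t\le1/\delta$, and at most $\delta t$ otherwise. Apply this to each sign and bit position, and take medians. This estimates a sum of scalars $x_i$ to within $\delta\sum_i|x_i|$, with $\widetilde O(1)$ memory.

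**Vectors.** Use the scalar routine to find $\Lambda$ between $\sum_i\|v_i\|_2$ and four times that value. If $\Lambda=0$, return $0$. Otherwise put $\Delta:=\delta\Lambda/100$, and let $Q$ be the least power of two above $1000/\delta$.

Let $z$ be uniform on the grid of $Q^\nu$ points with spacing $1/Q$, centered at the origin. Its coordinates are independent, have mean zero and lie in $[-\frac12,\frac12]$. Hence $\mathbb E_z\sum_i|\langle z,v_i\rangle|\le\Lambda$. By Markov's inequality, for all but a $10^{-4}$ fraction of $z$, the scalar routine with accuracy $c\delta$ estimates $\langle z,v\rangle$ to within $10^{-3}\Delta$.

Compute this estimate in superposition over $z$, apply the corresponding phase, and uncompute. The result is within $0.05$ in norm of the product state
$$Q^{-\nu/2}\sum_ze^{2\pi\mathrm i\langle z,v\rangle/\Delta}|z\rangle .$$
Every coordinate of $v/\Delta$ has absolute value at most $Q/10$. By Part 4 of Fact 2.7, a Fourier measurement gives each coordinate of $v$ to within $10\Delta$, with probability at least $0.8$. Take coordinatewise medians over $O(\log n)$ repetitions. ∎

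### 4.4 Main Result

**Theorem 4.6 (Algorithm for multiple regression, formal version of Theorem 1.4).** Let $A$ and $B$ have integer entries of $O(\log n)$ bits. Let $d,N,1/\epsilon\le\mathrm{poly}(n)$ and $d\log^Cn\le S\le Nd$. There is a quantum algorithm with memory $S$ such that

- it solves multiple regression with probability $0.999$,
- the total number of row queries to $A$ and entry queries to $B$ is
$$\widetilde O\Big(\frac{N\sqrt n\,d^{5/4}}{\epsilon^{1/4}S^{3/4}}\cdot2^{-cS/(d/\epsilon+d\log d)}+\sqrt{n\min\{S,d/\epsilon\}}+N\,\mathrm{poly}(d/\epsilon)\Big).$$

*Proof.* We may assume $S=\widetilde O(d/\epsilon)$. Beyond that point the last term absorbs the first, and we leave the extra memory unused.

**Step 1: two samples.** Find a stored sample by Lemma 4.3, and define $J$, $H$ and $W_0$ as in Section 4.1. The columns in $J$ are also a basis of the column space of $A$, so we set the other rows of the output to zero. Let $X_0$ be the minimizer from Lemma 4.3 that is supported on $J$. We store neither $W_0$ nor $X_0$. Each of their entries is an integer divided by $\det H$, and Lemma 4.1 recomputes it when needed.

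Build a score sketch from the stored sample. The scores sum to $O(d)$. Draw a seed for a second sample $D$ at rate $L=C(1/\epsilon+\log 2d)$. Let $\bar X$ minimize $\|D(AX-B)\|_F$, and put $R:=D(B-AX_0)$. By Lemma 2.5 and Markov's inequality, the following all hold with probability $0.9999$:

- $D$ keeps at most $m$ rows, where $m=\Theta(d/\epsilon+d\log d)$ is a power of two;
- $0.9A^\top A\preceq A^\top D^2A\preceq1.1A^\top A$;
- $\|A(\bar X-X^*)\|_F\le\frac12\sqrt\epsilon\,\mathrm{OPT}$;
- $\|R\|_F=O(\mathrm{OPT})$.

We access this sample through Lemma 4.4.

Put $V:=DA_JW_0^\top$. It has $\widetilde O(d)$ columns and the same column space as $DA$. Let $\Pi$ project onto that space. Since $W_0^\top W_0=H^{-1}$, the nonzero eigenvalues of $VV^\top$ lie in $[3/4,5/4]$.

**Step 2: reading a batch.** Divide the responses into $\widetilde O(Nd/S)$ batches of at most $M:=\lfloor S/(d\log^Cn)\rfloor$ columns. Let $R'$ be the part of $R$ in one batch.

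Given a row index in superposition, we can compute an entry of that row of $V$ or $R'$ exactly. We accumulate its numerator in a register of $\widetilde O(d)$ qubits, with coefficients from $W_0$ or $X_0$. These coefficients are recomputed classically in a separate register. They do not depend on the row index, so coherence is preserved. We then round the entry, copy it, and undo the accumulation. A row of $[V\ R']$ thus costs one slot access and $M\cdot\mathrm{poly}(d,\log n)$ further queries.

Find the largest absolute entry of $R'$ by Part 2 of Fact 2.7. If it is zero, output these columns of $X_0$. Otherwise use it as the unit of measurement for $R'$. Then $O(\log n)$ bits per entry make all rounding errors below at most $n^{-C}\|R'\|_F$.

**Step 3: solving a batch.** Put $\gamma:=c\sqrt\epsilon$. Starting from $Z=0$, iterate
$$Z\leftarrow Z+V^\top(R'-VZ)+E,$$
where $E$ is an estimation error with $\|E\|_F\le\gamma\|R'\|_F$. Let $e:=\|VZ-\Pi R'\|_F$. One step replaces $VZ-\Pi R'$ by $(I-VV^\top)(VZ-\Pi R')+VE$. So it replaces $e$ by at most $e/4+2\gamma\|R'\|_F$. Hence $e\le\|R'\|_F$ throughout, and $e\le3\gamma\|R'\|_F$ after $O(\log(1/\gamma))$ steps.

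The matrix $V^\top(R'-VZ)$ has $\nu=\widetilde O(dM)$ entries. It is a sum of one outer product per slot. By Cauchy–Schwarz, the Frobenius norms of these terms add up to at most
$$\|V\|_F\,\|R'-VZ\|_F\le3\sqrt d\,\|R'\|_F .$$
So Lemma 4.5 with $\delta:=\gamma/(6\sqrt{d\nu})$ achieves the required bound on $E$, including rounding. It uses $\widetilde O(dM)$ memory and
$$\widetilde O(\sqrt{m/\delta})=\widetilde O\big(\sqrt m\,(Sd/\epsilon)^{1/4}\big)$$
slot accesses. We then write these columns of $X:=X_0+W_0^\top Z$, one exact rational entry at a time, and erase $Z$. By the choice of $M$, the total memory is at most $S$.

**Step 4: correctness.** We have $DA(\bar X-X_0)=\Pi R$. Summing $e^2$ over the batches gives $\|DA(X-\bar X)\|_F\le3\gamma\|R\|_F$. Therefore
$$\|A(X-\bar X)\|_F=O(\gamma\,\mathrm{OPT})\le\tfrac12\sqrt\epsilon\,\mathrm{OPT}.$$
By the triangle inequality and (1), $\|AX-B\|_F^2\le(1+\epsilon)\mathrm{OPT}^2$. There are $\mathrm{poly}(n)$ subroutine calls, each with error $n^{-C}$, so their total error is negligible.

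**Step 5: queries.** The setup takes $\widetilde O(\sqrt{n\min\{S,d/\epsilon\}}+\mathrm{poly}(d/\epsilon))$ queries. The batches take
$$\widetilde O\Big(\frac{Nd}S\cdot\sqrt m\,(Sd/\epsilon)^{1/4}\cdot\big(\sqrt{n/m}\cdot2^{-S/(8m)}+M\,\mathrm{poly}(d)\big)\Big).$$
Expanding this gives the first and last terms of the theorem. ∎

*Proof of Corollary 1.5.* Let $S=\lceil\alpha(d/\epsilon)\log n\rceil$ for a constant $\alpha>0$. For large $n$, Theorems 3.6 and 4.6 both apply.

Theorem 3.6 gives $T\ge Nn^{1/2-C\alpha-o(1)}$ for memory at most $S$. Since $N=n^{\Omega(1)}$, this exceeds $\sqrt n+N$ by a polynomial factor when $\alpha$ is small.

When $\alpha$ is large, the exponential factor in Theorem 4.6 is at most $n^{-1/2}$, because $\log d\le1/\epsilon$. The algorithm then makes $(\sqrt n+N)n^{o(1)}$ queries. ∎

## 5 Ridge Regression

Section 5.1 shows that, on the hard distribution, ridge regression solves a multiple regression problem in which design and responses have exchanged roles. Section 5.2 derives the lower bound.

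### 5.1 Exchanging Design and Responses

Consider $\mathcal D_k$ with one design column and $d$ responses. Call the design column $b$ and the response matrix $A$. Let $k'$ be the number of active rows. The multiple regression solution is then $b^\dagger A=b^\top A/k'$.

**Lemma 5.1.** Suppose that

- $k\ge\max\{s,C\}$, $d\ge s/\epsilon$ and $\lambda:=2kd/s$,
- $(b,A)$ is drawn from $\mathcal D_k$.

Then, with probability $0.98$, we have $\mathsf{sd}_\lambda(A)\le s$, and every valid ridge output $x$ satisfies
$$\Big\|\frac{d+\lambda}{k'}\,x-\frac{A^\top b}{k'}\Big\|_2^2\le\frac{64\epsilon d}s .$$

*Proof.* With probability $0.99$ we have $k/2\le k'\le2k$. Then $\mathsf{sd}_\lambda(A)\le\|A\|_F^2/\lambda=k'd/\lambda\le s$.

Let $x^*$ be the ridge minimizer. The objective at $x$ exceeds its minimum by at least $\lambda\|x-x^*\|_2^2$, and the minimum is at most $\|b\|_2^2=k'$. So $\|x-x^*\|_2^2\le\epsilon k'/\lambda$. Since $\lambda\ge2d$,
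$$\Big(\frac{d+\lambda}{k'}\Big)^2\|x-x^*\|_2^2\le\frac{4\lambda\epsilon}{k'}\le\frac{16\epsilon d}s .$$

Now delete the zero rows. From $x^*=A^\top(AA^\top+\lambda I)^{-1}b$ we get
$$(d+\lambda)x^*-A^\top b=A^\top(AA^\top+\lambda I)^{-1}(dI-AA^\top)b .$$
The matrix $A^\top(AA^\top+\lambda I)^{-1}$ has norm at most $1/(2\sqrt\lambda)$. Given $k'$, we have $\mathbb E\|(dI-AA^\top)b\|_2^2=k'(k'-1)d$. So, with probability $0.99$,
$$\frac1{k'^2}\|(d+\lambda)x^*-A^\top b\|_2^2\le\frac{25d}\lambda\le13\le\frac{16\epsilon d}s .$$
The triangle inequality finishes the proof. ∎

### 5.2 Main Result

**Theorem 5.2 (Lower bound for ridge regression, formal version of Theorem 1.6).** Suppose that

- $s\ge1$, $\epsilon\le c$ and $\min\{n,d\}\ge s/\epsilon$,
- $\max\{s,\log(nd)\}\le S\le cd$.

Then there is $\lambda>0$ for which the following holds. Let an algorithm with advice and memory $S$ solve ridge regression with probability $2/3$ on all $\{0,\pm1\}$ inputs with $\mathsf{sd}_\lambda(A)\le s$. Its number of row-local queries to $[A\ b]$ is
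$$T=\Omega\Big(\frac{d\sqrt n\,s^{1/4}}{\epsilon^{1/4}S^{3/4}}\cdot2^{-C\epsilon S/s}\Big).$$

*Proof.* Apply Lemma 3.5 with one design column, $d$ responses, memory $3S$ and $\eta^2:=64\epsilon/s$. It provides $k\ge\max\{s,C\}$, since $S\ge s$ and $k_0=2^{-19}s/\epsilon\ge s$. Put $\lambda:=2kd/s$.

Add $k'$ to the advice, run the ridge algorithm, and multiply each entry by $(d+\lambda)/k'$ as it is written. This uses at most $3S$ qubits and no additional queries. By Lemma 5.1, the output is within squared distance $\eta^2d$ of $b^\dagger A$ with probability at least $0.98\cdot\frac23>\frac12$. Lemma 3.5 gives the bound. ∎
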